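# Lower Bounds for Counting Generic Solutions in Polytree-Shaped Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal parameter of a linear structural causal model (SCM) can have one, several, or infinitely many values that explain generic observed covariances. When the directed edges form a tree pointing away from its root, Briefs and Bläser (NeurIPS 2025) compute this number in polynomial time, working modulo a random prime with $O(\log n)$ bits. We show that the orientation of the tree is essential, both for the result and for the method. If a node of the tree may have two parents, computing the number of solutions is #P-hard. Moreover, there are such models with $n$ nodes in which the number changes modulo *every* odd prime below $2^{\Omega(n)}$. In contrast, for trees pointing away from the root, it never changes modulo an odd prime.

## 1 Introduction

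Observational data often leave more than one explanation open. Before estimating a causal effect, one therefore wants to know how many of its values are compatible with the data and the assumed causal structure.

In a *linear structural causal model*, the observed variables satisfy $X_j=\sum_i\lambda_{i,j}X_i+\varepsilon_j$, where the errors are centered Gaussians with covariance matrix $\Omega=(\omega_{i,j})$. A mixed graph records the assumptions. The direct effect $\lambda_{i,j}$ can be nonzero only if there is a directed edge $i\to j$. For $i\ne j$, the covariance $\omega_{i,j}$ can be nonzero only if there is a bidirected edge $i\leftrightarrow j$. With $\Lambda=(\lambda_{i,j})$, the observed covariance matrix is

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.\tag{1}$$

**Definition 1.** *The parameter $\lambda_e$ of a directed edge $e$ is generically $m$-identifiable if, for almost all $(\Lambda,\Omega)$, it takes at most $m$ values among the real parameters that produce the same $\Sigma$.*

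An SCM is *polytree-shaped* if its directed edges form a tree when their directions are ignored. It is *tree-shaped* if, in addition, they all point away from a root. The bidirected edges are arbitrary in both cases. We call a polytree-shaped SCM *flat* if every node has at most two parents and no directed path has two edges. Allowing only one parent here would leave just the stars.

### 1.1 Previous results

Foygel et al. [2012] introduced the degree of identifiability, which is the generic number of complex solutions of (1). They computed it for small graphs by computer algebra. Dörfler et al. [2024] placed generic identification in PSPACE. They also proved hardness for numerical identification, where a particular $\Sigma$ is part of the input. That reduction is free to choose the entries of $\Sigma$, whereas a reduction to a generic problem can only choose the graph.

Van der Zander et al. [2022] initiated the study of tree-shaped SCMs. Gupta and Bläser [2024] showed that each parameter of such a model has one, two, or infinitely many solutions, and they found this number in randomized polynomial time. Briefs and Bläser [2025] lowered the running time to $O(n^3\log^2n)$. They evaluate all their identity tests at one random point and modulo one random prime of $O(\log n)$ bits. This works because they test only polynomially many polynomials, each of polynomial degree and $\ell_1$-norm $2^{\mathrm{poly}(n)}$ [Briefs and Bläser, 2025, Lemma 4]. The choice of the prime contributes the largest term to their error estimate. Most recently, van der Zander [2026] gave a graphical criterion for tree-shaped SCMs that can be checked deterministically in time $O(n^2)$.

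Our constructions use two ideas from other areas. Simulating arithmetic in a combinatorial structure, so that its behavior depends on the characteristic, is familiar from matroid theory [Kahn, 1982]. Expressing a choice of signs by homogeneous quadratic equations is standard in hardness proofs for resultants, see [Grenet et al., 2010]. Our task is to realize these ideas when all coefficients are generic and the directed edges form a tree.

### 1.2 Our results

Call a prime *bad* for an SCM if reducing the identification equations modulo this prime changes the generic number of solutions of some parameter. Figure 1 compares the two classes.

| | Tree-shaped | Flat polytree-shaped |
|---|---|---|
| Number of solutions, if finite | at most 2 [Gupta and Bläser, 2024] | can be $2^{\Omega(n)}$ (Thm. 3) |
| Computing this number | $O(n^2)$ [van der Zander, 2026] | #P-hard (Thm. 4) |
| Bad odd primes | none (Thm. 1) | can include all below $2^{\Omega(n)}$ (Thm. 3) |

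Figure 1: The effect of allowing a second parent.

Our first main result, Theorem 3, shows that no odd prime of machine-word size preserves the number of solutions on certain flat polytrees. It implies an unconditional exponential lower bound for algorithms that count solutions by identity tests and are valid in all large characteristics (Corollary 1).

Our second main result, Theorem 4, applies to all algorithms. Finding the least $m$ for which a parameter of a flat polytree-shaped SCM is generically $m$-identifiable is #P-hard.

Both results concern the exact number of solutions, which is large in our examples. We do not prove that deciding 1-identifiability in polytrees is hard. For that question we show that no fixed prime works: a flat polytree with $O(\log p)$ nodes can be 1-identifiable and yet have infinitely many solutions modulo $p$ (Theorem 2).

Section 2 defines the number of solutions in any characteristic. Section 3 recalls van der Zander's criterion and extends it to odd characteristic, with the proof given in Appendix A. Section 4 contains the lower bounds and does not depend on Section 3.

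## 2 Generic identification modulo a prime

Let $M$ be a mixed graph with acyclic directed part. A pair of distinct nodes is *missing* if no bidirected edge joins them. Let $\theta$ be the list of free entries of $\Lambda$ and $\Omega$. A matrix $\Lambda'$ supported on the directed edges explains $\Sigma$ iff

$$\big[(I-\Lambda')^T\,\Sigma\,(I-\Lambda')\big]_{i,j}=0\qquad\text{for all missing pairs }\{i,j\}.\tag{2}$$

The corresponding error covariance matrix is $\Omega'=(I-\Lambda')^T\Sigma(I-\Lambda')$. Over the reals, it is positive definite whenever $\Sigma$ is.

By (1), the entries of $\Sigma$ are integer polynomials in $\theta$. So (2) makes sense over $F(\theta)$ for every field $F$, with the entries of $\theta$ as indeterminates.

**Definition 2.** *Let $d_F(e)$ be the number of values of $\lambda'_e$ among the solutions of (2) over the algebraic closure of $F(\theta)$. We write $d_0$ for $F=\mathbb Q$ and $d_p$ for $F=\mathbb F_p$. A prime $p$ is bad for $M$ if $d_p(e)\neq d_0(e)$ for some directed edge $e$.*

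Equivalently, $d_F(e)$ is the number of values obtained after substituting for $\theta$ any point over $\overline F$ outside a certain proper subvariety.

**Lemma 1.** *Let $\Lambda'$ solve (2) over an extension of $F(\theta)$, and let $\theta'$ list the free entries of $\Lambda'$ and $\Omega'$.*

1. *Suppose that each $\lambda_e$ is algebraic over $F(\Sigma)$ or equal to $\lambda'_e$. Then the entries of $\theta'$ are algebraically independent over $F$.*
2. *If $\Lambda$ is an isolated solution of (2), then (2) has finitely many solutions.*

*Proof.* Equation (1) also holds for $\theta'$, so $F(\Sigma)\subseteq F(\theta')$. In the first item, $\Lambda$ is therefore algebraic over $F(\theta')$, and so is $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$. The claim follows because $\theta$ and $\theta'$ have the same length.

For the second item, an isolated solution is algebraic over the coefficient field $F(\Sigma)$. Thus the transcendence degree of $F(\Sigma)$ is the length of $\theta$, and every $\theta'$ is algebraic over $F(\Sigma)$. A solution set of positive dimension would have a non-algebraic point in some extension field. $\square$

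We use Bézout's theorem in the following form [Fulton, 1998, Proposition 8.4 and Example 12.3.1]. Over an algebraically closed field, the intersection of $k$ quadrics in $\mathbb P^k$ has at most $2^k$ irreducible components. If it is finite, it has exactly $2^k$ points counted with multiplicity. A point has multiplicity one iff the intersection is transversal there.

## 3 The criterion by van der Zander

Let $M$ be tree-shaped with root $0$. Write $s\prec i$ if $s$ is a proper ancestor of $i$. The following reduction is from van der Zander [2026, Section 3]. We repeat it to see that it works over every field.

Divide each variable by the product of the effects on its path from the root. Then all effects equal 1, and the free entries of $\Omega$ remain algebraically independent. Write $1+\mu_i$ for the unknown effect on node $i$, and put

$$g_{j,i}=\sum_{s\prec i}\omega_{j,s},\qquad b_{i,j}=\sum_{s\prec i,\ t\prec j}\omega_{s,t}.$$

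A missing pair $\{0,j\}$ forces $\mu_j=0$, and we call such a node $j$ *instrumented*. Any other missing pair gives

$$b_{i,j}\mu_i\mu_j=g_{i,j}\mu_j+g_{j,i}\mu_i.$$

Each $g_{j,i}$ is a sum of distinct indeterminates, so whether it vanishes does not depend on the field. It can vanish only if $j$ is instrumented, and then the equation is redundant.

Form a graph on the non-root nodes from the missing pairs with $g_{i,j}g_{j,i}\ne0$. Its components can be treated separately, and in each of them the $\mu_i$ are all zero or all nonzero. A component with an instrumented node has only the zero solution. An isolated node that is not instrumented is unconstrained. In every other component $K$, the substitution $\zeta_i=1/\mu_i$ turns the nonzero solutions into the solutions of

$$g_{i,j}\zeta_i+g_{j,i}\zeta_j=b_{i,j}\qquad\text{for all edges }\{i,j\}\text{ of }K\tag{3}$$

that have no zero entry. Such solutions of (3) are called *valid*.

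A node $j$ *switches* if it lies on a cycle of $K$ on which its neighbors $i,i'$ satisfy $g_{j,i}\neq g_{j,i'}$. Obtain $\hat K$ from $K$ by splitting each node $j$ into one copy for each distinct polynomial $g_{j,i}$, with the edge $\{i,j\}$ attached to the corresponding copy. Let $\rho$ be the number of nodes of $\hat K$ minus the number of its bipartite components.

**Proposition 1** (van der Zander, 2026, Theorem 10 with the discussion following it, and Lemma 11)**.** *We have $\rho\ge|K|-1$, and the following holds in characteristic zero.*

1. *If $\rho=|K|-1$, the solutions of (3) form a line, and every effect in $K$ has infinitely many solutions.*
2. *If $\rho=|K|$, then (3) has exactly one solution. It is valid iff $K$ is not bipartite or both sides of $K$ contain a switching node.*
3. *If $\rho>|K|$, then (3) has no valid solution.*

Modulo a prime, the rank of (3) could drop, an entry of its solution could vanish, or an inconsistent system could become consistent. For odd primes, none of this affects the count.

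**Theorem 1.** *No odd prime is bad for any tree-shaped SCM. The prime 2 is bad for a tree-shaped SCM with four nodes.*

The proof is in Appendix A. The theorem is about the final number of solutions. It makes no claim about the individual identity tests of a particular algorithm.

## 4 Lower bounds for polytrees

We first describe graphs whose generic coefficients can be scaled to 1. We then use them to build integer constants and choices of signs. Each sign vector will contribute one solution, unless a certain integer vanishes. In that case the solution lies at infinity.

### 4.1 Removing the generic coefficients

A *network* has a left and a right half, each consisting of sources and sinks. We use the letters $r,a$ for left sources and sinks, and $s,b$ for right sources and sinks. A network specifies four things:

- *directed edges*, each from a source to a sink of the same half;
- *links* $r\sim b$ and $s\sim a$, each between a source and a sink of opposite halves;
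- *linear pairs* $\{a,b\}$;
- pairwise disjoint *quadratic pairs* $\{a,a'\}$ of left sinks that have one parent each.

Its bidirected edges are the links, all pairs within a half other than the quadratic pairs, and all pairs $\{a,b\}$ other than the linear pairs.

A network is *proper* if each sink has at most two parents, the directed edges form a spanning tree of each half, and the links form two trees. One link tree spans the left sources and right sinks, and the other spans the remaining nodes.

To turn a proper network into a flat polytree-shaped SCM, add a node $o$ whose parents are one source from each half. Join $o$ by bidirected edges to all nodes except these parents. The parents are uncorrelated, so the two new missing pairs determine the two new effects. No other equation involves these effects, and we ignore $o$ from now on.

Call a parameter point *regular* if $\omega_{u,v}\neq0$ whenever $u\sim v$, and whenever $u,v$ are the parents of a quadratic pair. The point given by the indeterminates is regular.

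**Lemma 2.** *Consider a proper network at a regular point over any field. There are unknowns $x_e$, each a fixed nonzero multiple of $\lambda'_e-\lambda_e$, in which (2) becomes*

$$\sum_{r\to a,\ r\sim b}x_{ra}=\sum_{s\to b,\ s\sim a}x_{sb}\qquad\text{for each linear pair }\{a,b\},\tag{4}$$

$$x_{ra}\,x_{r'a'}=\alpha\, x_{ra}+\beta\, x_{r'a'}\qquad\text{for each quadratic pair }\{a,a'\}\text{ with parents }r,r'.\tag{5}$$

*Each coefficient $\alpha$ or $\beta$ is an entry of $\Omega$ that occurs nowhere else in these equations, multiplied by a nonzero Laurent monomial in the entries named in the definition of regularity.*

*Proof.* Let $\delta=\Lambda'-\Lambda$. Equation (2) says that the residuals $\varepsilon_v-\sum_{u\to v}\delta_{uv}\varepsilon_u$ are uncorrelated on missing pairs. Sources in opposite halves are uncorrelated. Hence the condition holds automatically for every missing pair that contains a source. Linear and quadratic pairs give, respectively,

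$$\sum_{r\to a,\ r\sim b}\delta_{ra}\omega_{r,b}+\sum_{s\to b,\ s\sim a}\delta_{sb}\omega_{s,a}=0,
\qquad
\omega_{r,r'}\delta_{ra}\delta_{r'a'}=\omega_{r,a'}\delta_{ra}+\omega_{r',a}\delta_{r'a'}.$$

Since the links form a forest, there are nonzero weights $w_v$ with $w_uw_v=\omega_{u,v}$ on all links. To find them, give one node of each link tree the weight 1 and proceed along the tree. Substitute

$$\delta_{ra}=x_{ra}\,w_a/w_r,\qquad \delta_{sb}=-x_{sb}\,w_b/w_s.$$

The first equation becomes (4) after division by $w_aw_b$. The second becomes (5) with

$$\alpha=\frac{\omega_{r,a'}\,w_{r'}}{\omega_{r,r'}\,w_{a'}},\qquad \beta=\frac{\omega_{r',a}\,w_r}{\omega_{r,r'}\,w_a}.$$

The entries $\omega_{r,a'}$ and $\omega_{r',a}$ occur only here, because quadratic pairs are disjoint. $\square$

### 4.2 Arithmetic in a polytree

An edge $r\to a$ has *type* $(r,s)$ if $s\sim a$. An edge $s\to b$ has type $(r,s)$ if $r\sim b$. One edge can have several types.

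A *gadget* is attached between two distinct edges $e$ and $f$ of a common type $(r,s)$. It imposes a relation between the *input* $x_e$ and the *output* $x_f$. A gadget never gives an existing sink a new parent or link, so existing equations keep their form. Its new nodes hang from existing sources as trees, both in the directed graph and in the link graph. Hence the network stays proper.

**Wire.** Suppose that $e$ is $r\to a$ and $f$ is $r\to a'$. Add a sink $b$ with $s\to b$ and $r\sim b$, and add the linear pairs $\{a,b\}$ and $\{a',b\}$. Since $b$ has one parent and one link, (4) reads $x_e=x_{sb}=x_f$. Two edges in the right half are treated symmetrically. For edges in opposite halves, first copy one of them to the other half, using one such sink and one linear pair.

**Composition.** Given gadgets $G$ and $G'$, add a sink $a$ with $r\to a$ and $s\sim a$. Attach $G$ between $e$ and $r\to a$, and attach $G'$ between $r\to a$ and $f$.

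**Negation.** Add sources $r_1,r_2,s_1$ and the four sinks of Figure 2.

| Sink | Parents | Links |
|---|---|---|
| $a_1$ | $r_1,\ r_2$ | $s,\ s_1$ |
| $a_2$ | $r,\ r_2$ | $s$ |
| $b_1$ | $s,\ s_1$ | $r,\ r_1$ |
| $b_2$ | $s_1$ | $r,\ r_2$ |

Figure 2: The sinks of the negation gadget.

The new directed edges form the paths

$$r\to a_2\leftarrow r_2\to a_1\leftarrow r_1\qquad\text{and}\qquad s\to b_1\leftarrow s_1\to b_2.$$

The new links form the paths

$$r_1\sim b_1\sim r\sim b_2\sim r_2\qquad\text{and}\qquad s_1\sim a_1\sim s\sim a_2.$$

Each of these four paths contains exactly one old node, as required. Add wires for

$$x_e=x_{sb_1}=x_{r_1a_1}=x_{s_1b_1}=x_{s_1b_2}=x_{r_2a_1}=x_{r_2a_2}\qquad\text{and}\qquad x_{ra_2}=x_f.$$

From left to right, their types are $(r,s)$, $(r_1,s)$, $(r_1,s_1)$, $(r,s_1)$, $(r_2,s_1)$, $(r_2,s)$, and $(r,s)$. Finally, make $\{a_2,b_2\}$ a linear pair. Both parents of $a_2$ are linked to $b_2$, while the parent of $b_2$ is not linked to $a_2$. Thus $x_{ra_2}+x_{r_2a_2}=0$, and so $x_f=-x_e$.

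The next two gadgets share a *frame*. It consists of a new source $r'$, a sink $a$ with parents $r,r'$ and link $s$, and a sink $b$ with parent $s$ and links $r,r'$. We make $\{a,b\}$ a linear pair and add wires for $x_e=x_{sb}$ and $x_{ra}=x_f$. By (4),

$$x_f+x_{r'a}=x_e.\tag{6}$$

**Subtraction.** Given a gadget $G$, build a frame and attach $G$ between $s\to b$ and $r'\to a$. Both edges have type $(r',s)$. By (6), the output is $x_e-y$, where $y$ is an output of $G$ on input $x_e$. We denote this gadget by $1-G$.

**Splitting.** Build a frame. Add two left sinks, both linked to $s$, one with parent $r$ and one with parent $r'$. Wire their incoming edges to $r\to a$ and $r'\to a$, respectively, and make the two sinks a quadratic pair. By (5) and (6), the input $u$ and the output $x$ are related by

$$x(u-x)=\alpha x+\beta(u-x).\tag{7}$$

**Lemma 3.** *For every integer $N\geq2$, a gadget with $O(\log N)$ nodes and no quadratic pairs imposes $x_f=Nx_e$ over every field. Its equations say exactly this and that each new unknown is a fixed integer multiple of $x_e$.*

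*Proof.* The wire and the negation have this property with factors $1$ and $-1$. Composition and subtraction preserve it. Subtraction applied to the negation gives the factor 2.

Now take a gadget with factor $c$. Composing it with the doubling gadget gives $2c$. Composing it with the negation and then applying subtraction gives $c+1$. Both steps use the given gadget once and add $O(1)$ nodes, so we can follow the binary expansion of $N$. $\square$

Exchanging input and output gives division by $N$, provided that $N\ne0$ in the field.

**Lemma 4.** *In characteristic different from 2, a gadget of constant size relates its input $u$ and its output $v$ by*

$$v^2+\beta'v=u^2+\alpha'u.$$

*It has one quadratic pair, and $(\alpha',\beta')$ is an invertible linear function of the coefficients of that pair. All new unknowns are linear functions of $u$ and $v$.*

*Proof.* Let $G$ be splitting followed by doubling, and take $1-G$. Then $v=u-2x$ with $x$ as in (7). Substituting $x=(u-v)/2$ into (7) gives the claim with $\alpha'=-2(\alpha+\beta)$ and $\beta'=2(\beta-\alpha)$. $\square$

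We call this the *sign gadget*, since its terms of highest degree say $v=\pm u$.

To *close* a gadget $G$, start with the proper network on four nodes given by $r\to a$, $s\to b$, $r\sim b$, $s\sim a$, and the linear pair $\{a,b\}$. Attach $1-G$ between its two edges. We call $r\to a$ the *target edge* and write $z=x_{ra}$. The linear pair forces $x_{sb}=z$. So the equations of the closed network say that $G$ has output $0$ on input $z$.

**Theorem 2.** *For every $N\ge2$, there is a flat polytree-shaped SCM with $O(\log N)$ nodes in which all effects are generically 1-identifiable and whose bad primes are exactly the prime divisors of $N$. It has an edge $e$ with $d_p(e)=\infty$ for each of these primes.*

*Proof.* Close the gadget of Lemma 3, and let $e$ be the target edge. All unknowns are integer multiples of $z$, and the only remaining equation is $Nz=0$. $\square$

### 4.3 Solutions at infinity

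Let $c_0,\dots,c_k$ be positive integers with $k\geq1$, and put $c_{k+1}=c_k$. We work over fields in which 2 and all $c_i$ are nonzero. To multiply by a ratio of integers, we write it in lowest terms and use Lemma 3 for the numerator and the denominator.

Let $G_0$ multiply by $c_0/c_1$. For $1\le i\le k$, let $H_i$ be $G_{i-1}$ followed by a sign gadget, and let $G_i$ be $1-H_i$ followed by multiplication by $c_i/c_{i+1}$. Let $M(c)$ be the SCM obtained by closing $G_k$. Each $G_i$ contains only one copy of $G_{i-1}$. Hence $M(c)$ can be built in time polynomial in the bit length of $c$. It has $O(k)$ nodes if $c_i=2^i$ for $0\le i\le k$.

Every $G_i$ receives the input $z$. Let $u_i$ be its output, and let $v_i$ be the output of $H_i$. Then $u_i=(c_i/c_{i+1})(z-v_i)$ for $i\ge1$. With $U_i=c_{i+1}u_i$ and $V_i=-c_iv_i$, we have

$$U_0=c_0z,\qquad U_i=c_iz+V_i\quad(1\le i\le k).$$

The equations of $M(c)$ now reduce to

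$$V_i^2+\beta_iV_i=U_{i-1}^2+\alpha_iU_{i-1}\quad(1\le i\le k),\qquad U_k=0.\tag{8}$$

All other unknowns are linear functions of $z,V_1,\dots,V_k$. By Lemmas 2 and 4, the $2k$ coefficients $\alpha_i,\beta_i$ are an invertible linear function of $2k$ entries of $\Omega$, once the other entries are fixed at regular values. In particular, they are algebraically independent when $\theta$ consists of indeterminates.

For a sign vector $\tau\in\{\pm1\}^k$, define

$$N_0(\tau)=c_0,\qquad N_i(\tau)=c_i+\tau_iN_{i-1}(\tau).$$

The coefficient of $c_i$ in $N_k(\tau)$ is $\tau_{i+1}\cdots\tau_k$. So $N_k(\tau)$ runs through the sums $c_k\pm c_{k-1}\pm\dots\pm c_0$, with each pattern of signs occurring once.

Homogenize (8) with a new variable $h$. We get $k$ quadrics in the space $\mathbb P^k$ defined by $U_k=0$. At a solution with $h=0$, we have $V_i=\tau_iU_{i-1}$ for some $\tau$, and thus $U_i=N_i(\tau)z$. Here $z\neq0$, since otherwise all coordinates would vanish. This proves the following.

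**Observation 1.** *For all $\alpha_i,\beta_i$, the solutions of (8) at infinity are exactly the points with $z=1$ and $V_i=\tau_iN_{i-1}(\tau)$, where $\tau$ satisfies $N_k(\tau)=0$ in the field.*

**Lemma 5.** *Assume that $N_i(\tau)\ne0$ for all $\tau$ and all $i<k$. Let $P$ be the number of $\tau$ with $N_k(\tau)=0$, and let $e$ be the target edge of $M(c)$. Then $d_0(e)=2^k-P$. Moreover, $\lambda_e$ is generically $m$-identifiable iff $m\ge2^k-P$.*

*Proof.* We first solve a special case. Choose real numbers $\alpha_1,\dots,\alpha_k$ that are linearly independent over $\mathbb Q$, and set $\beta_i=\alpha_i$. The $i$th quadric factors as

$$(V_i-U_{i-1})(V_i+U_{i-1}+\alpha_ih).$$

Given $\tau$, set the first factor to zero if $\tau_i=1$ and the second if $\tau_i=-1$. This expresses all $V_i$ in terms of $z$ and $h$. It leaves the equation

$$U_k=N_k(\tau)\,z+L_\tau h=0,\qquad\text{where } L_\tau=\sum_{i:\ \tau_i=-1}\pm\alpha_i.$$

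If $N_k(\tau)\ne0$, we get one real affine solution, with $z=-L_\tau/N_k(\tau)$. These values of $z$ are pairwise distinct, because they involve different sets of the $\alpha_i$.

If $N_k(\tau)=0$, then $\tau\ne(1,\dots,1)$, because the $c_i$ are positive. So $L_\tau\ne0$, and we only get a point at infinity. These $P$ points are distinct as well. Indeed, if two sign vectors first differ in position $i$, their points have opposite nonzero coordinates $V_i$.

Thus the quadrics meet in exactly $2^k$ distinct points. By Bézout's theorem, all these intersections are transversal.

Now vary $(\alpha,\beta)$ in a small complex neighborhood. By the implicit function theorem, the $2^k-P$ affine solutions persist and keep distinct values of $z$. They are real when $(\alpha,\beta)$ is real. The $P$ points at infinity remain solutions by Observation 1. All $2^k$ points remain transversal and hence isolated, so Bézout's theorem leaves no room for further solutions. The neighborhood is Zariski dense, which gives $d_0(e)=2^k-P$. In particular, there are at most $2^k-P$ real values for almost all parameters.

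It remains to attain this number on a set of positive measure. Multiplying $(\alpha,\beta)$ by a nonzero real number multiplies all affine solutions by that number. So there are open sets of real coefficients, arbitrarily close to zero, for which $z$ has $2^k-P$ real values. Take a regular positive definite $\Omega$ close to the identity in which the $2k$ entries that control $(\alpha,\beta)$ are zero. A small change of these entries moves $(\alpha,\beta)$ into such an open set. By continuity, $\lambda_e$ then has $2^k-P$ real solutions on an open set of parameters. $\square$

### 4.4 All small odd primes can be bad

For $c=(1,2)$, system (8) reduces to $3z^2=(\alpha_1+2\beta_1)z$. It has two solutions in characteristic zero, but only one modulo 3. Each further sign gadget doubles the range of primes for which a solution is lost.

**Theorem 3.** *For every $k\geq1$, there is a flat polytree-shaped SCM $M_k$ with $O(k)$ nodes and an edge $e$ such that:*

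1. *$d_0(e)=2^k$, and $2^k$ is the least $m$ for which $\lambda_e$ is generically $m$-identifiable;*
2. *$d_p(e)<2^k$ for every odd prime $p<2^{k+1}$;*
3. *for each such $p$, no regular evaluation point over $\overline{\mathbb F}_p$ gives exactly $2^k$ values of $\lambda'_e$.*

*Proof.* Let $M_k=M(1,2,4,\dots,2^k)$, and let $e$ be its target edge. By induction on $i$, the values of $N_i(\tau)=2^i\pm N_{i-1}(\tau)$ are exactly the odd numbers from $1$ to $2^{i+1}-1$. So Lemma 5 applies with $P=0$, which proves the first item.

Let $p<2^{k+1}$ be an odd prime. Then $N_k(\tau)=p$ for some $\tau$. By Observation 1, system (8) has a solution at infinity at every regular point in characteristic $p$, and it has only finitely many of them. If the number of affine solutions is finite, it is therefore at most $2^k-1$ by Bézout's theorem. If it is infinite, then $z$ takes infinitely many values, since each value of $z$ allows only finitely many $V_1,\dots,V_k$. This proves the third item.

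For the second item, we rule out the infinite case over $\mathbb F_p(\theta)$. The true parameters correspond to the solution $z=V_1=\dots=V_k=0$. Linearizing (8) there gives $V_i=\gamma_iU_{i-1}$ with $\gamma_i=\alpha_i/\beta_i$, and hence

$$(c_k+\gamma_kc_{k-1}+\dots+\gamma_k\cdots\gamma_1c_0)\,z=0.$$

The factor in front of $z$ is nonzero, because the $\gamma_i$ are algebraically independent and $c_k=2^k\neq0$. So the true solution is isolated, and Lemma 1 shows that there are finitely many solutions. $\square$

Theorem 3 gives a lower bound for counting by identity tests. A *test algorithm* receives a graph and an edge. It adaptively chooses polynomials with integer coefficients, learns whether each is the zero polynomial over a field $F$, and outputs a number. It is deterministic and has no other access to $F$. Its *cost* is $\sum_f\log_2|f|_1$, summed over the nonzero polynomials that it tests when $F=\mathbb Q$. Here $|f|_1$ is the sum of the absolute values of the coefficients of $f$.

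The fingerprinting lemma of Briefs and Bläser [2025, Lemma 4] applies to tests of polynomial total cost. For tree-shaped SCMs, solving (3) by testing minors is a test algorithm of polynomial cost that is correct over every field.

**Corollary 1.** *Suppose that a test algorithm, run on $(M_k,e)$, outputs $d_F(e)$ for $F=\mathbb Q$ and for all $F=\mathbb F_p$ with $2^k<p<2^{k+1}$. Then its cost is $\Omega(2^k)$, which is exponential in the number of nodes.*

*Proof.* For each such $p$, the outputs over $\mathbb Q$ and $\mathbb F_p$ differ. At the first test where the two runs differ, the polynomial is nonzero and all its coefficients are divisible by $p$. Then $p$ divides its $\ell_1$-norm. So the product of the norms is divisible by every prime between $2^k$ and $2^{k+1}$. By the prime number theorem, its logarithm is $\Omega(2^k)$. $\square$

### 4.5 Counting solutions is hard

**Theorem 4.** *Given a flat polytree-shaped SCM and an edge $e$, it is #P-hard to compute the least $m$ for which $\lambda_e$ is generically $m$-identifiable. The same holds for computing $d_0(e)$. Deciding generic $m$-identifiability, with $m$ given in binary, is NP-hard. All this holds even when every parameter of the model has finitely many generic solutions.*

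*Proof.* Given positive integers $t_1,\dots,t_\ell$ and $T$ in binary, counting the sets $J$ with $\sum_{i\in J}t_i=T$ is #P-hard, and deciding whether one exists is NP-hard [Simon, 1977, Valiant, 1979]. Let $S=\sum_it_i$. We may assume that $T\le S$. Put $k=\ell+1$ and

$$c_0=4S+1,\qquad c_i=2t_i\quad(1\le i\le\ell),\qquad c_k=6S-4T+1.$$

For $i<k$, the number $N_i(\tau)$ is odd and hence nonzero. So Lemma 5 applies.

Consider a sum $c_k\pm c_{k-1}\pm\dots\pm c_0$. If $c_0$ has a plus sign, the sum is positive. Otherwise, let $J\subseteq\{1,\dots,\ell\}$ be the set of indices with a plus sign. The sum then equals

$$(2S-4T)+\Big(4\sum_{i\in J}t_i-2S\Big)=4\Big(\sum_{i\in J}t_i-T\Big).$$

Thus $P$ is the number of solutions of the subset sum instance. By Lemma 5, both quantities in the theorem equal $2^k-P$ for the target edge of $M(c)$. Its parameter is generically $(2^k-1)$-identifiable iff $P\ge1$. Finally, $z$ has finitely many values, so by (8) every other unknown has finitely many as well. $\square$

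## References

Yasmine Briefs and Markus Bläser. Faster generic identification in tree-shaped structural causal models. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2025.

Julian Dörfler, Benito van der Zander, Markus Bläser, and Maciej Liśkiewicz. On the complexity of identification in linear structural causal models. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.

Rina Foygel, Jan Draisma, and Mathias Drton. Half-trek criterion for generic identifiability of linear structural equation models. *The Annals of Statistics*, 40(3):1682–1713, 2012.

William Fulton. *Intersection Theory*. Springer, second edition, 1998.

Bruno Grenet, Pascal Koiran, and Natacha Portier. The multivariate resultant is NP-hard in any characteristic. In *Proc. Mathematical Foundations of Computer Science (MFCS)*, 2010.

Aaryan Gupta and Markus Bläser. Identification for tree-shaped structural causal models in polynomial time. In *Proc. AAAI Conference on Artificial Intelligence*, pages 20404–20411, 2024.

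Jeff Kahn. Characteristic sets of matroids. *Journal of the London Mathematical Society (2)*, 26:207–217, 1982.

Janos Simon. On the difference between one and many. In *Proc. International Colloquium on Automata, Languages and Programming (ICALP)*, 1977.

Leslie G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410–421, 1979.

Benito van der Zander. Generic identification in tree-shaped structural causal models: A complete graphical criterion. arXiv:2612.49087, 2026.

Benito van der Zander, Marcel Wienöbst, Markus Bläser, and Maciej Liśkiewicz. Identification in tree-shaped linear structural causal models. In *Proc. International Conference on Artificial Intelligence and Statistics (AISTATS)*, pages 6770–6792, 2022.

## A Omitted proof

**Theorem 1.** *No odd prime is bad for any tree-shaped SCM. The prime 2 is bad for a tree-shaped SCM with four nodes.*

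*Proof.* For the second claim, take the edges $0\to i$ and $0\leftrightarrow i$ for $i=1,2,3$, and no others. System (3) consists of the three equations $\omega_{0,i}\zeta_i+\omega_{0,j}\zeta_j=\omega_{0,0}$. In characteristic zero, it has the valid solution $\zeta_i=\omega_{0,0}/(2\omega_{0,i})$. In characteristic 2, the equations add up to $0=\omega_{0,0}$. So $d_0=2$ and $d_2=1$ for all three edges.

For the first claim, it suffices to show that Proposition 1 also holds over $F=\mathbb F_p$ for odd $p$. Fix a component $K$ with edge set $E$, and write (3) as $A\zeta=b$.

Call $s$ *admissible* for $j$ if $\omega_{j,s}$ is an indeterminate, that is, if $s=j$ or $s\leftrightarrow j$. For such $s$, let $v_{j,s}\in F^E$ be the indicator vector of the edges $\{i,j\}$ with $s\prec i$. The column of $A$ that belongs to $j$ is

$$A_j=\sum_{s\text{ admissible for }j}\omega_{j,s}\,v_{j,s}.$$

The root is admissible for all $j\in K$, and $v_{j,0}$ indicates all edges at $j$. Let $W$ be the span of all $v_{j,s}$, and let $W_0$ be the span of the $v_{j,0}$.

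The space $W_0$ is the column space of the edge–node incidence matrix of $K$. Likewise, $W$ is the column space of the incidence matrix of $\hat K$. Indeed, each $v_{j,s}$ is a sum of incidence vectors of copies of $j$. Conversely, a copy of $j$ carries the edges $\{i,j\}$ for which the lowest admissible proper ancestor of $i$ is some fixed node $s$. Its incidence vector is $v_{j,s}-\sum_tv_{j,t}$, where $t$ runs over the highest admissible proper descendants of $s$.

In characteristic different from 2, the rank of an incidence matrix is the number of nodes minus the number of bipartite components. So $\dim W=\rho$. If $K$ is bipartite, then $W_0^\perp$ is spanned by the *cycle vectors*, which have the entries $1$ and $-1$ alternately along a cycle and $0$ elsewhere.

**Step 1: $A$ has rank $\min(\rho,|K|)$.** The rank is at most $\rho$. Since $K$ is connected and all coefficients in (3) are nonzero, a nonzero kernel vector of $A$ has no zero entry. So the rank is at least $|K|-1$. If $K$ is bipartite and no node switches, then all cycle vectors are orthogonal to $W$. In that case $\rho=|K|-1$ and we are done.

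Otherwise there is a cycle $C$ that is odd or on which some node switches. Let $j^+$ and $j^-$ be the successor and the predecessor of $j$ on $C$. Up to sign, the equations of $C$ have the determinant

$$\prod_{j\in C}g_{j,j^+}-(-1)^{|C|}\prod_{j\in C}g_{j,j^-}.$$

View it as a polynomial in the $\omega_{0,j}$. If $C$ is odd, the coefficient of $\prod_{j\in C}\omega_{0,j}$ is 2. If $C$ is even and $j$ switches on it, the coefficient of $\prod_{i\in C\setminus\{j\}}\omega_{0,i}$ is $g_{j,j^+}-g_{j,j^-}\neq0$. So every kernel vector vanishes on $C$, and the rank is $|K|$.

**Step 2: the case $\rho\le|K|$.** By Proposition 1, the augmented matrix $(A\mid b)$ has rank $\rho$ in characteristic zero. Its rank cannot grow modulo $p$, so (3) is consistent by Step 1. If $\rho=|K|-1$, the solutions form a line on which no coordinate is constant. Then every effect in $K$ has infinitely many solutions.

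Let $\rho=|K|$. Apply Cramer's rule with a maximal minor that is nonzero modulo $p$. It shows that the unique solution $\zeta$ is the reduction of the solution in characteristic zero. So an invalid solution stays invalid.

Conversely, suppose that $\zeta_v=0$ modulo $p$ for some $v$. We show that $K$ is bipartite and that one of its sides has no switching node. The indeterminate $\omega_{0,0}$ does not occur in $A$, and it has coefficient 1 in each entry of $b$. Hence $\xi=\partial\zeta/\partial\omega_{0,0}$ satisfies $A\xi=(1,\dots,1)^T$ and $\xi_v=0$. Put $x_j=\omega_{0,j}\xi_j$, $z_j=1/\omega_{0,j}$, and $w_{j,i}=g_{j,i}-\omega_{0,j}$. The $w_{j,i}$ do not involve the $z$-variables, and

$$(1+z_iw_{i,j})\,x_i+(1+z_jw_{j,i})\,x_j=1\qquad\text{for all }\{i,j\}\in E.$$

Starting from $x_v=0$ and following a spanning tree, we see that each $x_j$ is a power series in the $z$-variables with constant term 0 or 1. The constant terms at the ends of any edge add up to 1. So they define a bipartition of $K$. Let $Y$ be the side with constant term 1.

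The alternating sum of the equations along any cycle $C$ is

$$\sum_{j\in C}\pm z_j\,(w_{j,j^+}-w_{j,j^-})\,x_j=0.$$

Its part of degree one in the $z$-variables gives $w_{j,j^+}=w_{j,j^-}$ for all $j\in C\cap Y$. So no node of $Y$ switches.

**Step 3: the case $\rho>|K|$.** Suppose that (3) has a valid solution $\zeta$. It is unique by Step 1, so its entries lie in $F(\omega)$.

*Only one node switches.* Let $y\in F(\omega)^E$ satisfy $y^TA=0$, and put $q_j=y^Tv_{j,0}$. Differentiate $A\zeta=b$ with respect to $\omega_{0,j}$ and multiply by $y^T$. This gives

$$\zeta_j\,q_j=\sum_{i\in K,\ j\prec i}q_i.$$

Since $\zeta_j\ne0$, induction from the leaves towards the root yields $q_j=0$ for all $j\in K$. As $y$ was arbitrary, $W_0$ lies in the column space of $A$.

If $K$ is not bipartite, then $\dim W_0=|K|$, so $W_0$ spans this column space. Comparing the coefficients of the indeterminates in each $A_j$ gives $W=W_0$, which contradicts $\rho>|K|$. Hence $K$ is bipartite and $\dim W_0=|K|-1$.

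Let a bar denote classes modulo $W_0$. The columns $\bar A_j$ span a space of dimension one over $F(\omega)$. The constant vectors $\bar v_{j,s}$, however, span a space of dimension $\rho-|K|+1\geq2$.

Suppose that $\bar A_j$ and $\bar A_l$ are nonzero for $j\ne l$. They share at most the indeterminate $\omega_{j,l}$. If $\bar v_{j,s}\ne0$ for some $s\ne l$, then differentiating $\bar A_j\wedge\bar A_l=0$ with respect to $\omega_{j,s}$ shows that $\bar A_l$ is a multiple of $\bar v_{j,s}$. Otherwise $\bar A_j=\omega_{j,l}\bar v_{j,l}$. In both cases all columns are multiples of one constant vector. Then so are all their coefficient vectors, a contradiction. Therefore exactly one column $\bar A_j$ is nonzero, and $j$ is the only switching node.

*The value $\zeta_j$ is constant.* Every cycle vector $y$ now gives the equation

$$\zeta_j\cdot y^TA_j=y^Tb.\tag{9}$$

Both $y^TA_j$ and $y^Tb$ are linear forms in $\omega$. Since the $\bar v_{j,s}$ span a space of dimension at least two, two of the forms $y^TA_j$ are linearly independent. Unique factorization then forces $\zeta_j\in F$.

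*This constant is $-1$.* By the same dimension bound, there is an admissible $s\ne j$ with $\bar v_{j,s}\ne0$. Note that $s\neq0$. Choose a cycle $C$ whose cycle vector $y$ satisfies $y^Tv_{j,s}\ne0$. For $l\in K$, let

$$D_l=\sum_{i:\ \{i,l\}\in E,\ s\prec i}y_{\{i,l\}}.$$

Then $D_j\ne0$. Also $\sum_lD_l=0$, because the entries of $y$ add up to zero at every node. Comparing the coefficients of $\omega_{j,s}$ in (9) gives

$$\zeta_jD_j=\sum_{l:\ j\prec l}D_l.\tag{10}$$

Let $Q=\{l\ne j: D_l\ne0\}$. A node $l\in Q$ lies on $C$, and exactly one of its two neighbors on $C$ is a proper descendant of $s$. Since $l$ does not switch, $s$ is not admissible for $l$. That is, $\{l,s\}$ is a missing pair.

By (10) and $\zeta_j\ne0$, some $l\in Q$ satisfies $j\prec l$. Then $g_{s,l}$ contains $\omega_{s,j}$, and $g_{l,s}$ contains $\omega_{0,l}$. So $\{l,s\}$ is an edge of $K$, and in particular $s\in K$.

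For any other $l'\in Q$, the missing pair $\{l',s\}$ is then an edge of $K$ as well. The edges $\{l,s\}$ and $\{l',s\}$ form a cycle together with an arc of $C$ that avoids $s$. As $s$ does not switch, $g_{s,l'}=g_{s,l}$, and hence $j\prec l'$. So all of $Q$ lies below $j$, and (10) becomes

$$\zeta_jD_j=\sum_{l\in Q}D_l=-D_j.$$

Thus $\zeta_j=-1$.

*The contradiction.* Consider the solution of (2) with $\mu_i=1/\zeta_i$ on $K$ and $\mu_i=0$ elsewhere. Its effect on $j$ is zero, and it stays zero when the rescaling is undone. The equations of $K$ have only two solutions, so the true effects on the nodes of $K$ are algebraic over $F(\Sigma)$. All other effects agree in the two solutions. By Lemma 1, the parameters of the second solution are algebraically independent, so none of them is zero. This contradiction shows that (3) has no valid solution. $\square$
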